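# Unlabeled Data and Logarithmically Many Captions: A Threshold at Hölder Exponent 1/2 for Generation from Independent Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

Text-to-data models are often pretrained on unlabeled samples and then finetuned on a few captioned ones. We determine how many captions this can save in a nonparametric model. A prompt lists $k$ independent attributes, each with a known law and with probabilities bounded below. A sample is an unknown function of the prompt and of Gaussian noise. Up to a small slack, this function is assumed to be $\gamma$-Hölder with a Lipschitz inverse.

For $\gamma>1/2$, any generator of this kind that fits the unlabeled distribution closely enough can be finetuned to a fixed Wasserstein accuracy $\varepsilon$ with $O_\varepsilon(\log k)$ captions. Finetuning leaves its output distribution exactly unchanged. For Euclidean data with data and noise dimensions $O(k)$, polynomially many unlabeled samples suffice.

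Lower bounds for uniform binary attributes give a dichotomy in the Euclidean case. Without unlabeled data the label complexity is $k^{\Theta(\varepsilon^{-2/\gamma})}$. With unlabeled data it falls to $\Theta_\varepsilon(\log k)$ if $\gamma>1/2$, and remains $k^{\Theta(\varepsilon^{-2/\gamma})}$ if $\gamma\le 1/2$. The guarantees are statistical, and our pretraining procedure is not computationally efficient.

## 1 Introduction

For molecules, motions and time series, samples are plentiful and descriptions are scarce. Text2Data (Wang et al., 2024) addresses this in two stages. It fits the distribution of unlabeled data, and then finetunes on captioned data under a constraint meant to retain that distribution. The premise is that a model which already knows the data needs few captions to become controllable.

The theorem accompanying Text2Data does not establish this premise. For a finite class $\Theta$ and $n$ captions, its error term is of order $\sqrt{\log|\Theta|/n}$, which supervised learning attains with no unlabeled data. There is also a real obstacle. Composing a generator with a measure-preserving map of its latent space changes the meaning of the prompts but not the output distribution. Captions must pay for all of this ambiguity, so the question is how large it is.

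The prompts in Text2Data suggest an answer. Many are templates that list properties, each at one of a few levels, so they live in a product of small alphabets. Such spaces are rigid. We show that two sufficiently regular generators with nearly the same output distribution differ by a *local* change of vocabulary: a typical symbol of one is nearly determined by boundedly many symbols of the other. Finding those symbols among $k$ takes only $O(\log k)$ captions.

Our contributions, for the model of Section 3, are as follows.

- We prove this rigidity for every Hölder exponent $\gamma>1/2$ and every fixed distortion, provided the slack and the misfit are small (Theorem 1).
- For these exponents, we give a constrained finetuning procedure that needs $O_\varepsilon(\log k)$ captions in any bounded Polish data space (Theorem 2). For Euclidean data and noise of dimension $O(k)$, pretraining needs polynomially many unlabeled samples (Theorem 3).
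- For uniform binary attributes, we show that $\log k$ is optimal. Supervised learners need $k^{\Omega(\varepsilon^{-2/\gamma})}$ captions in Euclidean space and $e^{\Omega(k)}$ in some metric spaces (Theorem 4).
- In the same setting, we show that $1/2$ is the exact threshold. For $\gamma\le1/2$, even complete knowledge of the data distribution improves at most the constant in the exponent (Corollary 5).

## 2 Related works

### 2.1 Low-resource conditional generation

Existing guarantees reduce the labeled problem through a shared or low-dimensional representation. Su et al. (2026) treat $K$ classes with a shared diffusion model, under an assumption linking the marginal and conditional losses. Their labeled complexity term is linear in $K$. Chong and Feng (2026) and Liu et al. (2026) obtain nonparametric rates governed by a latent dimension.

Following Castelli and Cover (1995), Dan et al. (2018) match $K$ given mixture components to their classes exactly, using on the order of $K\log K$ labels. In our setting there are $K=q^k$ prompts and the latent dimension is at least $k$. We ask for approximate rather than exact recovery, and obtain $O_\varepsilon(\log\log K)$ labels. We neither assume that the components are given nor that they are separated.

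### 2.2 Identifiability and junta theorems

Independent factors cannot be identified under arbitrary nonlinear mixing (Hyvärinen and Pajunen, 1999; Locatello et al., 2019), although a few labels help in practice (Locatello et al., 2020). Geometric positive results assume an isometry or have errors that vanish only as the generator approaches one (Horan et al., 2021; Buchholz and Schölkopf, 2024; Nelson et al., 2026). For discrete factors we allow any fixed distortion, at the price of identifying them only up to local recoding.

The closest mathematical precedent is an observation of Benjamini, Cohen and Shinkar (2014), extended by Austin (2016). By Friedgut's theorem (1998), most coordinates of a Lipschitz map between Boolean cubes are close to juntas, that is, functions of boundedly many inputs. That argument uses single-coordinate changes. These are invisible here, because our slack does not shrink with $k$.

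We instead use a version of Bourgain's noise sensitivity theorem (2002; see also Khot and Naor, 2006), which is the source of the exponent $1/2$. Appendix A proves the version we need. We also borrow the rotation argument of Kindler and O'Donnell (2012), the thresholded Fourier estimator of Eskenazis and Ivanisvili (2022), and the minimum distance method of Yatracos (1985).

## 3 Problem formulation

A prompt $c\in[q]^k$, with $k\ge2$, has a known product law $\mu$. Every attribute value has probability at least $p>0$. A hidden style vector $z$ has the standard Gaussian law $\mathcal N_m$ on $\mathbb R^m$, where $m\ge0$. The latent point $u=(c,z)$ has law $\lambda=\mu\otimes\mathcal N_m$. Put $\kappa=1+m/k$.

Let $d_H(c,c')$ be the fraction of attributes that differ, and set
$$\rho(u,u')=\min\Big\{1,\ \big(d_H(c,c')+\|z-z'\|^2/k\big)^{1/2}\Big\}.$$
Data lie in a complete separable metric space $(\mathcal X,d)$ of diameter at most $1$. In the *Euclidean case*, $\mathcal X$ is the closed ball of radius $1/2$ in $\mathbb R^D$.

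**Definition (Regular generator).** Let $\gamma\in(0,1]$, $L\ge1$ and $\eta\in[0,1)$. A measurable map $G:[q]^k\times\mathbb R^m\to\mathcal X$ belongs to $\mathcal G(\gamma,L,\eta)$ if there is a set $A$ with $\lambda(A)\ge1-\eta$ such that
$$\rho(u,u')/L-\eta\ \le\ d(G(u),G(u'))\ \le\ L\,\rho(u,u')^\gamma+\eta\qquad\text{for all }u,u'\in A. \tag{1}$$
We call $A$ a *regular set* of $G$.

The upper bound says that a small edit of the prompt or style changes the sample little. The lower bound says that large edits are visible. The case $\gamma=1$ covers bi-Lipschitz generators. The classes grow as $L$ or $\eta$ increases and as $\gamma$ decreases.

Write $\nu_G$ for the law of $G(u)$, and $p_G(\cdot\mid c)$ for its law given $c$. The learner knows the class. It receives $n$ independent pairs $(c,G(c,z))$ and $N$ further independent samples from $\nu_G$. It returns a conditional law $\hat p$, whose risk is
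$$R(\hat p,G)=\mathbb E_{c\sim\mu}\,W_1\big(\hat p(\cdot\mid c),\,p_G(\cdot\mid c)\big),$$
where $W_1$ is the Wasserstein distance for $d$. The *label complexity* is the least $n$ for which some learner has expected risk at most $\varepsilon$ throughout the class. The letter $C$ denotes constants that depend only on $(\gamma,L,p)$ and may change between occurrences.

## 4 Methods

Pretraining produces a regular generator $G_0$ with $\nu_{G_0}\approx\nu_G$. Where Text2Data feeds the model a null token, we feed it a random code $b\sim\mu$, which initially has no meaning. Finetuning freezes $G_0$ and learns to translate prompts into codes.

### 4.1 What the unlabeled distribution determines

For each attribute, fix an orthonormal basis of functions that begins with the constant $1$. Their products $\chi_\alpha$, for $\alpha\in\{0,\dots,q-1\}^k$, form an orthonormal basis of $L^2(\mu)$. The degree $|\alpha|$ is the size of the support of $\alpha$. We have $|\chi_\alpha|\le p^{-|\alpha|/2}$.

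**Theorem 1 (Rigidity).** Let $\gamma>1/2$. There is a constant $C$ such that the following holds for all $\delta\in(0,1/4]$ and $\eta\le(\delta/C\kappa)^C$. Let $G,G_0\in\mathcal G(\gamma,L,\eta)$. Let $u=(c,z)$ and $v=(b,w)$ each have law $\lambda$, and be coupled so that $\mathbb E\,d(G(u),G_0(v))\le\eta$. Put
$$r=\lceil C\delta^{-1/\gamma}\rceil,\qquad K=\lceil\delta^{-Cr}\rceil .$$
Then there are functions $P_{j,a}$ on $[q]^k$, each of degree at most $r$ and depending on at most $K$ attributes, such that
$$\frac1k\sum_{j=1}^k\sum_{a=1}^q\mathbb E\big(\mathbf 1[b_j=a]-P_{j,a}(c)\big)^2\le\delta. \tag{2}$$
The same holds with $b$ and $c$ exchanged.

Such a coupling exists whenever $W_1(\nu_G,\nu_{G_0})\le\eta$: lift an optimal coupling through the two generators. Neither $r$ nor $K$ depends on $k$, $m$ or $\mathcal X$.

The idea is as follows. Resampling a fraction $t$ of the prompt changes a fraction $O(t^\gamma)$ of the code. A symbol that depends substantially on many weak inputs changes with probability at least about $\sqrt t$, as a majority vote does. When $\gamma>1/2$, few symbols can be of that kind. The proof is in Appendix B.

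### 4.2 Constrained finetuning on empirical samples

Let $\eta>0$, and let $A_0$ be a regular set of $G_0$. Fix a measurable encoder $\mathrm{Enc}:\mathcal X\to A_0$ with
$$d\big(x,G_0(\mathrm{Enc}(x))\big)\le\inf_{v\in A_0}d(x,G_0(v))+\eta .$$
One exists because $G_0(A_0)$ has a countable dense subset. Given $\delta$, take $r$ and $K$ from Theorem 1, and put $M=(1+qK)^r$ and $\theta=\sqrt{\delta/(qM)}$.

> **Algorithm 1: Marginal-preserving finetuning**
>
> **Input:** $G_0$ and labeled pairs $(c^{(i)},x^{(i)})_{i\le n}$.
>
> 1. Let $\tilde b^{(i)}$ be the code part of $\mathrm{Enc}(x^{(i)})$.
> 2. For all $j$, $a$ and $|\alpha|\le r$, compute $\hat y_{j,a,\alpha}=\frac1n\sum_i\mathbf 1[\tilde b^{(i)}_j=a]\,\chi_\alpha(c^{(i)})$.
> 3. Set $F_{j,a}=\sum_{|\alpha|\le r}\hat y_{j,a,\alpha}\mathbf 1[|\hat y_{j,a,\alpha}|\ge2\theta]\,\chi_\alpha$ and $\pi_j(c)=\arg\max_aF_{j,a}(c)$.
> 4. Over joint laws $\Gamma$ of $(c,\hat b)$, solve
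> $$\min_\Gamma\ \mathbb E_\Gamma\,d_H(\hat b,\pi(c))\qquad\text{s.t.}\qquad c\sim\mu,\quad\hat b\sim\mu. \tag{3}$$
>
> **Output:** on prompt $c$, draw $\hat b\sim\Gamma(\cdot\mid c)$ and an independent $\hat w\sim\mathcal N_m$. Return $G_0(\hat b,\hat w)$.

The constraint in (3) is an exact form of the marginal consistency that motivates Text2Data. It rules out forgetting, and it keeps the finetuned model from concentrating on codes where $G_0$ is irregular.

For fixed $\delta$, steps 2 and 3 take polynomial time, while (3) is a linear program of exponential size. If the upper bound in (1) holds for $G_0$ at every latent point, one may skip (3) and use $\hat b=\pi(c)$. The risk bound below then still holds, but the marginal is preserved only approximately.

### 4.3 Generalization bounds

**Theorem 2 (Labeled samples).** Let $\gamma>1/2$ and $\varepsilon,\beta\in(0,1/2)$. There is a constant $C$ such that the following holds. Let $0<\eta\le(\varepsilon/C\kappa)^C$, and let $G,G_0\in\mathcal G(\gamma,L,\eta)$ satisfy $W_1(\nu_G,\nu_{G_0})\le\eta$. Suppose that $G_0$ is chosen independently of the labeled sample, and that
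$$n\ \ge\ \exp\big((C/\varepsilon)^{5/\gamma^2}\big)\,\log(k/\beta).$$
Then, for a suitable $\delta=\delta(\varepsilon,\gamma,L,p)$, the output $\hat p$ of Algorithm 1 satisfies:

1. $R(\hat p,G)\le\varepsilon$ with probability at least $1-\beta$;
2. $\mathbb E_{c\sim\mu}\,\hat p(\cdot\mid c)=\nu_{G_0}$ exactly.

The theorem applies to every regular $G_0$ that fits the data this well, however it was trained. If $\nu_G$ is known, any member of the class with that marginal will do. Otherwise, we can pretrain by minimum distance.

**Theorem 3 (Minimum distance training).** Consider the Euclidean case with any $\gamma\in(0,1]$. There is a constant $C$ such that the following holds. Let $\xi,\beta\in(0,1/2)$, $\eta\le\xi^2/C$ and
$$T\ \ge\ D\,(k+m)^{C\kappa\,\xi^{-2/\gamma}}\log(1/\beta).$$
For every $G\in\mathcal G(\gamma,L,\eta)$, each of the following succeeds with probability at least $1-\beta$.

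1. From $T$ unlabeled samples, one can select $G_0\in\mathcal G(\gamma,L,\eta)$ with $W_1(\nu_{G_0},\nu_G)\le\xi$.
2. From $T$ labeled samples, one can select $\hat G\in\mathcal G(\gamma,L,\eta)$ with $R(p_{\hat G},G)\le\xi$.

To combine the two theorems, take $\xi$ to be the tolerance $(\varepsilon/C\kappa)^C$ of Theorem 2, and apply that theorem in the larger class $\mathcal G(\gamma,L,\xi)$. For $\gamma>1/2$, $m=O(k)$ and sufficiently small slack, this gives risk $\varepsilon$ from $O_\varepsilon(\log k)$ captions and $D\,k^{\mathrm{poly}(1/\varepsilon)}$ unlabeled samples. The proofs are in Appendices C and D.

## 5 Comparisons on label complexity

We now compare these guarantees with what any learner can achieve.

**Theorem 4 (Lower bounds).** Let the attributes be uniform and binary, and let $m=0$, $L\ge20$ and $\varepsilon\le1/200$. Put $r=\lfloor(200\varepsilon)^{-2/\gamma}\rfloor$. Let $k$ be even and sufficiently large in terms of $\varepsilon$ and $\gamma$. In parts 1–3, consider the Euclidean case with $D\ge C_0k$, for an absolute constant $C_0$. Every learner with expected risk at most $\varepsilon$ throughout $\mathcal G(\gamma,L,\eta)$ obeys the following.

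1. For all $\gamma$ and $\eta$, we have $n+N\ge k^{r/2}/2$.
2. If $\gamma\le1/2$ and $\eta\ge e^{-\sqrt k}$, then $n\ge k^{r/2}/2$, even when $\nu_G$ is known.
3. For all $\gamma$ and $\eta$, we have $n\ge\max\{\log_2k-1,\ 2^{(200\varepsilon)^{-2}}\}$, even when $\nu_G$ is known.
4. There is a compact metric space $\mathcal X$ in which, for all $\gamma$ and $\eta$, we have $n+N\ge e^{k/8}/2$.

The proof is in Appendix E. The risk is at most $1$, so Theorems 2 and 3 bound the expected risk once $\beta$ is of order $\varepsilon$. Together with Theorem 4, they give the following.

**Corollary 5 (Dichotomy).** In the Euclidean setting of Theorem 4, take $D=\lceil C_0k\rceil$. Fix $\gamma$, $L$, $\varepsilon$ and a sufficiently small $\eta>0$. As $k\to\infty$ through even integers, the label complexity is:

| | No unlabeled data | With unlabeled data |
|---|---|---|
| $\gamma>1/2$ | $k^{\Theta(\varepsilon^{-2/\gamma})}$ | $\Theta_\varepsilon(\log k)$, attained with $N=k^{\mathrm{poly}(1/\varepsilon)}$ |
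| $\gamma\le1/2$ | $k^{\Theta(\varepsilon^{-2/\gamma})}$ | $k^{\Theta(\varepsilon^{-2/\gamma})}$, even with $\nu_G$ known |

The implied constants may depend on $\gamma$ and $L$.

In the space of Theorem 4(4), with $\gamma>1/2$ and small slack, the gap is doubly exponential. A supervised learner needs $e^{\Omega(k)}$ captions, while a learner that knows $\nu_G$ needs $O_\varepsilon(\log k)$.

## 6 Conclusion

For regular generators of independent attributes with Hölder exponent above $1/2$, unlabeled data determine the generator approximately, up to a local change of vocabulary. Logarithmically many captions then suffice to learn that vocabulary. At exponent $1/2$ and below, the saving disappears in the worst case.

Several questions remain open. Our bounds average over prompts and require independent attributes. They concern a pretrained model with a discrete code, and do not analyze gradient training of a diffusion model. The factor multiplying $\log k$ must be exponential in a power of $1/\varepsilon$, but we have not determined that power.

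---

## Appendix A. A junta lemma

Let $c^t$ be obtained from $c\sim\mu$ by resampling each attribute independently with probability $1-e^{-t}$. The operator $T_tg(c)=\mathbb E[g(c^t)\mid c]$ multiplies $\chi_\alpha$ by $e^{-t|\alpha|}$. Write $\hat g(\alpha)=\mathbb E[g\chi_\alpha]$, and let $\mathbb E_i$ average over attribute $i$. Define
$$\mathrm{NS}_t(g)=\mathbb E|g(c)-g(c^t)|,\qquad \mathcal L_ig=g-\mathbb E_ig,\qquad D_ig(c)=\max_a|g(c)-g(c^{i\to a})|,$$
where $c^{i\to a}$ is $c$ with attribute $i$ set to $a$. We use three standard inequalities.

- **Hypercontractivity** (Diaconis and Saloff-Coste, 1996). There is $\sigma=\sigma(p)\in(0,1]$ such that $\|T_{t/2}f\|_{2+\sigma t}\le\|f\|_2$ for $0<t\le1$.
- **Moment inequality** (Boucheron et al., 2005, Theorem 2). For a function of independent variables and $\ell\ge2$, we have $\|f-\mathbb Ef\|_\ell\le C_\ell\,\|(\sum_i(D_if)^2)^{1/2}\|_\ell$.
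- **Rosenthal's inequality** (1970). For independent $X_i\ge0$ and $\ell\ge2$, we have $\mathbb E(\sum_iX_i)^{\ell/2}\le C_\ell[(\sum_i\mathbb EX_i)^{\ell/2}+\sum_i\mathbb EX_i^{\ell/2}]$.

**Lemma A.** Let $\ell\ge3$, $0<s\le t\le1$ and $g:[q]^k\to[0,1]$. There is a function $P$ of degree at most $1/t$, depending on at most $s^{-2\ell/(\sigma t)}$ attributes, such that
$$\|g-P\|_2^2\le\mathrm{NS}_t(g)+C_{\ell,p}\,\frac{\mathrm{NS}_s(g)^{1-1/\ell}}{\sqrt{st}} .$$

*Proof.* Put $f=T_tg$, $\tau=s^{\ell/(\sigma t)}$ and $J=\{i:\|\mathcal L_iT_{t/2}g\|_2^2\ge\tau\}$. We have
$$\sum_i\|\mathcal L_iT_{t/2}g\|_2^2=\sum_\alpha|\alpha|e^{-t|\alpha|}\hat g(\alpha)^2\le1/t. \tag{4}$$
Hence $|J|\le1/(t\tau)\le s^{-2\ell/(\sigma t)}$. Let $P$ be the projection of $g$ onto the span of those $\chi_\alpha$ with $|\alpha|\le1/t$ and support in $J$.

The weight of $g$ above degree $1/t$ is at most $\mathrm{NS}_t(g)$, because
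$$2\sum_\alpha(1-e^{-t|\alpha|})\hat g(\alpha)^2=\mathbb E(g(c)-g(c^t))^2\le\mathrm{NS}_t(g). \tag{5}$$
It remains to bound $W$, the weight on those $\alpha$ with $|\alpha|\le1/t$ whose support is not contained in $J$.

*Step 1: the gradient of $f$ is bounded.* Fix $c$ and values $a_1,\dots,a_k$. Given $c$, the attributes of $c^t$ are independent, with mass functions $\omega_i=e^{-t}\mathbf 1_{c_i}+(1-e^{-t})\mu_i$. Put $\psi_i=e^{-t}(\mathbf 1_{c_i}-\mathbf 1_{a_i})/\omega_i$. Then
$$f(c)-f(c^{i\to a_i})=\mathbb E[g(c^t)\psi_i(c^t_i)\mid c].$$
Given $c$, the variables $\psi_i(c_i^t)$ are independent and centered. Their variances are at most $2e^{-2t}/(p(1-e^{-t}))\le2/(pt)$. Bessel's inequality, with $\mathrm{Var}(g(c^t)\mid c)\le1/4$, gives
$$\sum_i(D_if(c))^2\le1/(pt)\qquad\text{for every }c. \tag{6}$$

*Step 2: its entries outside $J$ are small.* We have $D_if(c)\le2\max_a|\mathcal L_if(c^{i\to a})|$ and $|\mathcal L_if|\le1$. Since $\ell\ge2+\sigma t$, hypercontractivity gives
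$$\mathbb E(D_if)^\ell\le\frac{2^\ell}p\,\mathbb E|\mathcal L_if|^{2+\sigma t}\le\frac{2^\ell}p\,\|\mathcal L_iT_{t/2}g\|_2^{2+\sigma t}.$$
By (4) and the definition of $J$,
$$\sum_{i\notin J}\mathbb E(D_if)^\ell\le\frac{2^\ell\tau^{\sigma t/2}}{pt}=\frac{2^\ell s^{\ell/2}}{pt}. \tag{7}$$

*Step 3: noise outside $J$.* Let $S$ contain each $i\notin J$ independently with probability $1-e^{-s}\le s$. Obtain $c'$ from $c$ by resampling the attributes in $S$.

Apply the moment inequality conditionally on $S$ and on the attributes outside $S$. Then apply Rosenthal's inequality conditionally on $c$. With (6), (7) and $s\le t$, this gives
$$\mathbb E|f(c)-f(c')|^\ell\le C_\ell\,\mathbb E\Big(\sum_{i\in S}(D_if)^2\Big)^{\ell/2}\le C_{\ell,p}\Big[(s/t)^{\ell/2}+\frac st\,s^{\ell/2}\Big]\le C_{\ell,p}\,(s/t)^{\ell/2}.$$

Next, $\mathbb E|g(c)-g(c')|\le\mathrm{NS}_s(g)$. For indicator functions, this follows by comparing the Fourier formulas term by term. The general case follows by integrating over the level sets of $g$.

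Finally,
$$\mathbb E\big[(g(c)-g(c'))(f(c)-f(c'))\big]=2\sum_\alpha\big(1-e^{-s|\mathrm{supp}\,\alpha\setminus J|}\big)e^{-t|\alpha|}\hat g(\alpha)^2\ \ge\ \frac{sW}e .$$
By Hölder's inequality and $|g(c)-g(c')|\le1$, the left side is at most $C_{\ell,p}\,\mathrm{NS}_s(g)^{1-1/\ell}\sqrt{s/t}$. This bounds $W$ as required. ∎

## Appendix B. Proof of Theorem 1

Let $(u,v)$ and $(u',v')$ be two copies of the coupling, dependent in any way. Write $\Delta=d(G(u),G_0(v))$, and define $\Delta'$ likewise. Outside an event of probability $4\eta$, all four points lie in their regular sets. Then (1) and the triangle inequality give
$$\rho(v,v')\le L\big(\Delta+\Delta'+L\rho(u,u')^\gamma+2\eta\big).$$
Square this inequality. Use $d_H(b,b')\le\rho(v,v')^2\le1$, $\mathbb E\Delta^2\le\mathbb E\Delta\le\eta$ and Jensen's inequality, to obtain
$$\mathbb E\,d_H(b,b')\le C\big[(\mathbb E\rho(u,u')^2)^\gamma+\eta\big]. \tag{8}$$

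Below, whenever we have several latent points of law $\lambda$, we draw their partners from the coupling, conditionally independently. Put $g_{j,a}(c)=\Pr(b_j=a\mid c)$.

*Step 1: the code is nearly a function of the prompt.* Let $z$ and $z^*$ be independent standard Gaussian vectors, and let $Q\ge1$ be an integer. For $0\le i\le Q$, put
$$z_i=z\cos\frac{\pi i}{2Q}+z^*\sin\frac{\pi i}{2Q}.$$
Each point $(c,z_i)$ has law $\lambda$. Consecutive points satisfy $\mathbb E\rho^2\le\pi^2\kappa/(4Q^2)$.

Let $b^{(i)}$ be the code of the partner of $(c,z_i)$. Since $z_0$ and $z_Q$ are independent, $b^{(0)}$ and $b^{(Q)}$ are conditionally i.i.d. given $c$. By (8) and the triangle inequality,
$$\frac1k\sum_{j,a}\mathbb E\big(\mathbf 1[b_j=a]-g_{j,a}(c)\big)^2=\mathbb E\,d_H(b^{(0)},b^{(Q)})\le C\big(\kappa^\gamma Q^{1-2\gamma}+Q\eta\big). \tag{9}$$
Take $Q=\lceil(C'\kappa/\delta)^{1/(2\gamma-1)}\rceil$ with $C'$ large. Under the hypothesis on $\eta$, the right side is at most $\delta/2$.

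*Step 2: this function is local.* Apply (8) with $u'=(c^t,z)$, for which $\mathbb E\rho(u,u')^2\le t$. Given $(c,c^t)$, the indicators $\mathbf 1[b_j=a]$ and $\mathbf 1[b'_j=a]$ have means $g_{j,a}(c)$ and $g_{j,a}(c^t)$. Therefore, for every $t>0$,
$$\frac1k\sum_{j,a}\mathrm{NS}_t(g_{j,a})\le2\,\mathbb E\,d_H(b,b')\le C(t^\gamma+\eta).$$

Choose $\ell\ge3$ so that $\zeta=\gamma(1-1/\ell)-1/2$ is positive. Apply Lemma A to each $g_{j,a}$. If $\eta\le s^\gamma$, concavity of $x^{1-1/\ell}$ gives
$$\frac1k\sum_{j,a}\|g_{j,a}-P_{j,a}\|_2^2\le C\big(t^\gamma+s^\zeta t^{-1/2}\big).$$

Take $t=(\delta/C')^{1/\gamma}$ and $s=\min\{t,(\delta\sqrt t/C')^{1/\zeta}\}$ with $C'$ large. The last bound is then at most $\delta/2$. Since $s\ge\delta^C$, the hypothesis on $\eta$ ensures $\eta\le s^\gamma$. The degree and the number of attributes in Lemma A are at most $r$ and $K$.

The errors from the two steps are orthogonal, so adding (9) proves (2). The hypotheses are symmetric in $G$ and $G_0$, which gives the last assertion. ∎

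## Appendix C. Proof of Theorem 2

Part 2 holds because $(\hat b,\hat w)$ has law $\lambda$.

For part 1, fix a coupling $(u,v)$ as in Theorem 1. We will choose $\delta$ to be a fixed power of $\varepsilon/C'$. The hypothesis on $\eta$ then allows us to apply Theorem 1 and to assume $20L\eta\le\delta$.

We use one elementary fact. If a maximal entry of a vector $F\in\mathbb R^q$ is at a position other than $a$, then $F$ has squared distance at least $1/2$ from the $a$th unit vector.

*Step 1: encoding.* Let $\tilde b$ be the code part of $\mathrm{Enc}(G(u))$. The pairs $(c^{(i)},\tilde b^{(i)})$ are independent copies of $(c,\tilde b)$. If $v\in A_0$, then
$$d\big(G_0(v),G_0(\mathrm{Enc}(G(u)))\big)\le2\Delta+\eta .$$
The lower bound in (1), together with $d_H\le\rho$, gives $\mathbb E\,d_H(b,\tilde b)\le5L\eta$. Put $Y_{j,a}=\mathbf 1[\tilde b_j=a]$. Then (2) implies
$$\frac1k\sum_{j,a}\mathbb E(Y_{j,a}-P_{j,a}(c))^2\le2\delta+20L\eta\le3\delta .$$

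*Step 2: regression.* Let $y_{j,a,\alpha}=\mathbb E[Y_{j,a}\chi_\alpha(c)]$. At most $qk(1+qk)^r$ of these coefficients have degree at most $r$. By Hoeffding's inequality, all of them are estimated to within $\theta$, with probability at least $1-\beta$, provided that
$$n\ge2p^{-r}\theta^{-2}\log\big(2qk(1+qk)^r/\beta\big). \tag{10}$$
The right side is at most $\exp(C\delta^{-2/\gamma}\log(1/\delta))\log(k/\beta)$. Fix a labeled sample on this event.

A retained coefficient has $|y|\ge\theta$ and error at most $\theta$. A discarded one has error $|y|\le3\theta$. In both cases the squared error is at most $9\min\{y^2,\theta^2\}$.

Each $P_{j,a}$ involves at most $M$ basis functions. Use the bound $9\theta^2$ for these and $9y^2$ for the others. By orthogonality,
$$\mathbb E(Y_{j,a}-F_{j,a}(c))^2\le9\,\mathbb E(Y_{j,a}-P_{j,a}(c))^2+9M\theta^2 .$$
Summing over $a$ and averaging over $j$ gives at most $36\delta$. By the elementary fact, $\mathbb E\,d_H(\pi(c),\tilde b)\le72\delta$. Hence $\mathbb E\,d_H(\pi(c),b)\le73\delta$.

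*Step 3: the constraint.* The law of $(c,b)$ is feasible in (3), so the optimal value is at most $73\delta$. Draw $\hat b\sim\Gamma(\cdot\mid c)$, conditionally independently of all other variables given $c$. Then $\mathbb E\,d_H(\hat b,b)\le146\delta$.

*Step 4: the style.* The coupled style $w$ may depend on $c$, whereas the algorithm draws a fresh one. We show that this costs little.

By the exchanged form of Theorem 1 and the elementary fact, some function of $b$ predicts $c$ with expected $d_H$-error at most $2\delta$. Fano's inequality for each attribute, with concavity, bounds the conditional entropy:
$$H(c\mid b)\le Ck\,\delta\log(1/\delta).$$
Since $b$ and $w$ are independent, the mutual information satisfies
$$I(c;w)\le I(c,b;w)=I(c;w\mid b)\le H(c\mid b).$$

Talagrand's inequality (1996) states that $W_2(\omega,\mathcal N_m)^2\le2\,\mathrm{KL}(\omega\,\|\,\mathcal N_m)$ for every probability measure $\omega$ on $\mathbb R^m$. Apply it to the law of $w$ given each $c$. We obtain a variable $\hat w\sim\mathcal N_m$, independent of $c$, with
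$$\mathbb E\|w-\hat w\|^2\le2I(c;w)\le Ck\,\delta\log(1/\delta).$$

*Step 5: the risk.* Put $\hat v=(\hat b,\hat w)$. It has law $\lambda$, and $\mathbb E\rho(v,\hat v)^2\le C\delta\log(1/\delta)$. Given $c$, the points $G(u)$ and $G_0(\hat v)$ have laws $p_G(\cdot\mid c)$ and $\hat p(\cdot\mid c)$. Both $v$ and $\hat v$ lie in $A_0$ except with probability $2\eta$. Thus
$$R(\hat p,G)\le\mathbb E\Delta+\mathbb E\,d(G_0(v),G_0(\hat v))\le4\eta+C\big(\delta\log(1/\delta)\big)^{\gamma/2}.$$
For $\delta=(\varepsilon/C')^{2.2/\gamma}$ with $C'$ large, this is at most $\varepsilon$. The assumed bound on $n$ then implies (10). ∎

If the upper bound in (1) holds everywhere for $G_0$, Step 5 does not need $\hat v\in A_0$. This proves the remark following Algorithm 1.

## Appendix D. Proof of Theorem 3

*A finite net.* Let $u^t=(c^t,\ e^{-t}z+\sqrt{1-e^{-2t}}\,z^*)$, where $z^*$ is an independent standard Gaussian vector. Then $\mathbb E\rho(u,u^t)^2\le2\kappa t$, so (1) gives
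$$\mathbb E\|G(u)-G(u^t)\|^2\le C\big((\kappa t)^\gamma+\eta\big).$$

Expand $G$ in products of the $\chi_\alpha$ with Hermite polynomials. As in (5), the weight above total degree $1/t$ obeys the same bound. For $t=\xi^{2/\gamma}/(C'\kappa)$ with $C'$ large, and $\eta\le\xi^2/C$, this weight is at most $(\xi/24)^2$.

The remaining part of $G$ lies in the unit ball of a space of dimension at most $D(1+qk+m)^{1/t}$. Cover that ball by balls of radius $\xi/24$. For each ball containing the low-degree part of some member of the class, select one such member. The selected generators form a $(\xi/6)$-net $\Theta$ of the class in $L^2(\lambda)$, with
$$\log|\Theta|\le D(1+qk+m)^{1/t}\log(C/\xi).$$

*Part 1.* For each pair in $\Theta$, fix a $1$-Lipschitz function $f:\mathcal X\to[0,1]$ that attains the $W_1$ distance between their marginals in Kantorovich duality. Select $G_0\in\Theta$ to minimize the largest discrepancy, over these functions, between its means and the empirical means.

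By Hoeffding's inequality, $T\ge8\xi^{-2}\log(2|\Theta|^2/\beta)$ samples make all empirical means accurate to $\xi/4$, with probability at least $1-\beta$. The stated bound on $T$ suffices for this.

Let $G^*\in\Theta$ be within $\xi/6$ of $G$. Its discrepancy is at most $\xi/6+\xi/4$, and so is that of $G_0$. Hence $W_1(\nu_{G_0},\nu_{G^*})\le5\xi/6$, and therefore $W_1(\nu_{G_0},\nu_G)\le\xi$.

*Part 2.* Repeat the argument with functions $f(c,x)\in[0,1]$ that are $1$-Lipschitz in $x$. Duality for each $c$ shows that these functions attain the distance $R$ between any two generators. This distance is also bounded by the $L^2(\lambda)$ distance. ∎

## Appendix E. Proof of Theorem 4

Identify prompts with $\{\pm1\}^k$. Since $m=0$, we have $\rho=\sqrt{d_H}$.

Draw $G$ from a prior. Let $\mathcal O$ be information that includes the learner's data. Let $G'$ be a conditionally independent copy of $G$ given $\mathcal O$, and let $c$ be a fresh prompt. The learner's output is equally far, on average, from $G(c)$ and from $G'(c)$. By the triangle inequality, its worst-case expected risk is at least
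$$\tfrac12\,\mathbb E\,d(G(c),G'(c))-\Pr\big(G\notin\mathcal G(\gamma,L,\eta)\big). \tag{11}$$

**Random polynomials.** For $y\in\{\pm1\}^{k'}$, let $B=\binom{k'}r$ and
$$\phi(y)=B^{-1/2}\Big(\prod_{i\in S}y_i\Big)_{|S|=r}.$$
Then $\|\phi(y)\|=1$ and $\mathbb E\,\phi\phi^\top=I/B$. A random $r$-set meets the set where $y$ and $y'$ differ with probability at most $r\,d_H(y,y')$. Hence
$$\|\phi(y)-\phi(y')\|^2\le4r\,d_H(y,y').$$
For $k'\in\{k/2,k\}$ and $k\ge4r^2$, we have $B\ge k^{r/2}$.

Let $g_j(y)=\langle\omega_j,\phi(y)\rangle$, where the $\omega_j$ are independent standard Gaussian vectors. Suppose that at most $B/2$ points are observed. Let $\mathcal O$ reveal the sampled prompts, and the projection of every $\omega_j$ onto the span $V$ of the observed feature vectors.

At a fresh $y$, the values $g_j(y)$ and $g'_j(y)$ are standard Gaussians with correlation $\varrho=\|\Pi_V\phi(y)\|^2$. Moreover,
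$$\mathbb E\varrho\le1/2. \tag{12}$$
Note also that $r^{-\gamma/2}\ge200\varepsilon$.

**Part 1.** Take $k'=k$ and $g=(g_1,\dots,g_k)$. With the sine applied coordinatewise, set
$$G(c)=\big(c,\ r^{-\gamma/2}\sin g(c)\big)/\sqrt{8k}\ \in\mathcal X .$$

For each pair of prompts, $\|g(c)-g(c')\|^2$ is $\|\phi(c)-\phi(c')\|^2$ times a $\chi^2_k$ variable. Such a variable exceeds $16k$ with probability at most $2^{k/2}e^{-4k}$. By a union bound, with probability at least $1-e^{-2k}$, all pairs satisfy
$$\|\sin g(c)-\sin g(c')\|^2\le64k\min\{1,r\,d_H\}\le64k\,(r\,d_H)^\gamma .$$
In that event $\rho^2/2\le d^2\le9\rho^{2\gamma}$, so $G\in\mathcal G(\gamma,3,0)$.

Suppose that $n+N\le B/2$, and reveal the prompts of the unlabeled samples too. Let $U=\|\sin g(c)-\sin g'(c)\|^2/k$, which lies in $[0,4]$. By (12),
$$\mathbb EU=\frac2e\,\mathbb E(\sinh1-\sinh\varrho)\ge\frac2e\,\mathbb E(1-\varrho)\ge\frac1e .$$
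We have $d(G(c),G'(c))=r^{-\gamma/2}\sqrt{U/8}$ and $\sqrt U\ge U/2$. So (11) is at least $r^{-\gamma/2}/40-e^{-2k}$, which exceeds $\varepsilon$ for large $k$.

**Part 2.** Take $k'=k/2$, and write $c=(y,s)$ with both halves in $\{\pm1\}^{k'}$. Define
$$d_*\big((y,s),(y',s')\big)^2=d_H(y,y')^\gamma+d_H(s,s').$$
Powers of a Euclidean metric with exponent at most $1$ embed isometrically in Hilbert space (Schoenberg, 1938), so $d_*$ does too. By Johnson and Lindenstrauss (1984), its $2^k$ points embed in $\mathbb R^{O(k)}$ with distortion at most $2$. After scaling and translating, we obtain a map $\Psi$ into $\mathcal X$ whose distances lie between $d_*/8$ and $d_*/4$.

Let $k_1=\lfloor k'r^{-\gamma}\rfloor$. Put $h_j(y)=\mathrm{sign}\,g_j(y)$ for $j\le k_1$, and $h_j=1$ for $k_1<j\le k'$. With coordinatewise multiplication, set
$$G(y,s)=\Psi(y,\ s\,h(y)).$$
The map $(y,s)\mapsto(y,s\,h(y))$ is a bijection. Thus $\nu_G$ is the same for every $h$, and knowing it does not help.

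*Regularity.* Call $y$ good if $d_H(h(y),h(y'))\le8\,d_H(y,y')^\gamma$ for every $y'$.

Fix $y$ and $y'$ at distance $t\ge1/k'$. For $j\le k_1$, the signs $h_j(y)$ and $h_j(y')$ differ independently. The probability is the angle between $\phi(y)$ and $\phi(y')$ divided by $\pi$. This is at most $\min\{1,\sqrt{rt}\}\le(rt)^\gamma$, where we use $\gamma\le1/2$.

The number of differing signs is therefore binomial, with mean at most $x=k't^\gamma$. It exceeds $8x$ with probability at most $(e/8)^{8x}\le e^{-8x}$. The number of points $y'$ at distance $t$ is at most
$$\exp\big(k't\log(e/t)\big)\le e^{2k'\sqrt t}\le e^{2x}.$$
Since $x\ge\sqrt{k'}$, summing over $t$ shows that $y$ fails to be good with probability at most $k'e^{-6\sqrt{k'}}\le e^{-3\sqrt k}$. By Markov's inequality, the good points have measure at least $1-e^{-\sqrt k}$, except with probability $e^{-2\sqrt k}$.

Now take two prompts with good first halves. Put
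$$t=d_H(y,y'),\qquad t'=d_H(s,s'),\qquad t''=d_H(s\,h(y),\,s'h(y')).$$
Then $2\rho^2=t+t'$ and $|t'-t''|\le8t^\gamma$. The shifted points satisfy $d_*^2=t^\gamma+t''$, so
$$d_*^2\le9t^\gamma+t'\le20\rho^{2\gamma},\qquad 2\rho^2\le9t^\gamma+t''\le9d_*^2 .$$
Hence $\rho/20\le d\le20\rho^\gamma$ for such prompts. Thus $G\in\mathcal G(\gamma,20,e^{-\sqrt k})$, except with probability $e^{-2\sqrt k}$.

*Risk.* Suppose that $n\le B/2$. For $j\le k_1$, (12) gives
$$\Pr(h_j(y)\ne h'_j(y))=\mathbb E\arccos(\varrho)/\pi\ge\mathbb E(1-\varrho)/2\ge1/4 .$$
Let $U\in[0,1]$ be the fraction of these $k_1$ signs that differ. Then
$$d(G(c),G'(c))\ge\tfrac18\sqrt{Uk_1/k'}\ge\tfrac18\,U\sqrt{r^{-\gamma}/2}.$$
So (11) is at least $r^{-\gamma/2}/100-e^{-2\sqrt k}$, which exceeds $\varepsilon$ for large $k$.

**Part 3.** Embed the cube in $\mathcal X$ by $c\mapsto c/(2\sqrt k)$, so that $d=\rho$. Both priors below consist of bijections of the cube, so $\nu_G$ is again uninformative.

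First let $G$ permute the attributes uniformly at random. This is an isometry. The $n$ observed prompts split the attributes into at most $2^n$ groups with identical observed values. The posterior is uniform on the matchings within these groups.

The two posterior permutations therefore agree at an expected fraction at most $2^n/k$ of the positions. At every other position, their outputs on a fresh prompt differ with probability $1/2$. If $n\le\log_2k-1$, then $\mathbb E\,d\ge\mathbb E\,d_H\ge1/4$, and (11) is at least $1/8$.

Next let $r'=\lfloor(200\varepsilon)^{-2}\rfloor+2$. Split $c=(y,s)$ as in part 2, and choose $k_1=\lfloor k/(2r')\rfloor$ disjoint blocks of $r'$ coordinates of $y$. For $j\le k_1$, let $h_j$ be an independent uniformly random Boolean function of block $j$. Put $h_j=1$ otherwise, and let $G(y,s)=(y,s\,h(y))$.

This map is an involution, and changing one input coordinate changes at most two output coordinates. Hence $G\in\mathcal G(1,\sqrt2,0)$.

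If $n\le2^{r'-1}$, each block of a fresh prompt has an unseen value with probability at least $1/2$. Thus $h_j(y)\ne h_j'(y)$ with probability at least $1/4$. As before, (11) is at least
$$\tfrac18\sqrt{k_1/k}\ge\frac1{16\sqrt{r'}}>\varepsilon .$$
Since $r'-1\ge(200\varepsilon)^{-2}$, this proves the second bound.

**Part 4.** Let $\mathcal X=\{\pm1\}^k\times[-\frac12,\frac12]^{2^k}$, with the maximum of $\rho$ and the $\ell_\infty$ distance as its metric. For independent uniform signs $\sigma_a$, indexed by $a\in\{\pm1\}^k$, set
$$G(c)=\Big(c,\ \big(\sigma_a(\langle a,c\rangle/k-\tfrac12)_+\big)_a\Big).$$
Then $\rho\le d\le2\rho$, so $G\in\mathcal G(1,2,0)$.

A sample with prompt $c^{(i)}$ reveals $\sigma_c$ only if $\langle c^{(i)},c\rangle>k/2$. For a fresh $c$, this has probability at most $e^{-k/8}$. If $n+N\le e^{k/8}/2$, then $\sigma_c$ is unrevealed with probability at least $1/2$.

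In that event $\sigma_c\ne\sigma'_c$ with probability $1/2$, and then $d(G(c),G'(c))=1$. So (11) is at least $1/8>\varepsilon$. ∎
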